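\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{result}[theorem]{Result}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ex}{\mathsf{Exp}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Testing and learning structured Hamiltonians: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
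Arunachalam, Dutt and Escudero Guti\'errez showed that local and sparse $n$-qubit Hamiltonians can be tolerantly tested and learned from few queries to $e^{-iHt}$. We give a short proof of their upper bounds, each with the same or a better complexity. Let $\Delta=\eps_2-\eps_1$ be the gap in the testing problem.
\begin{enumerate}
\item \textbf{Testing}: One statistic of the Bell samples tests $k$-locality with $O(1/\Delta^4)$ queries and $s$-sparsity with $O(s/\Delta^4)$ queries. Its analysis consists of a triangle inequality and a second moment bound.
\item \textbf{Learning}: Product states and a single evolution time suffice to learn any Hamiltonian in $\ell_\infty$ with $\tO(1/\eps^3)$ queries. In $\ell_2$, they suffice to learn sparse Hamiltonians with $\tO(s^{1.5}/\eps^3)$ queries and local ones with $\exp(O(k^2+k\log(1/\eps)))$ queries. This settles the cases with and without quantum memory together.
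\item \textbf{Testing without quantum memory}: Sparsity can be tested with $\tO(s^2/\Delta^2)$ queries for Pauli channels and $\tO(s^2/\Delta^8)$ queries for Hamiltonians.
\end{enumerate}
The last two items build on ideas of Zhou and Gong and of Flammia and O'Donnell, which we prove in the form needed. We use no Pauli hashing, symplectic Fourier analysis, Clifford shadows, mutually unbiased bases or Bohnenblust--Hille inequality.
\end{abstract}

\section{Introduction}

The Hamiltonian of an $n$-qubit device is specified by $4^n$ real numbers, the coefficients of its Pauli expansion
\[
H=\sum_{x\in\{I,X,Y,Z\}^n}\lambda_x\sigma_x,\qquad \sigma_x=x_1\otimes\cdots\otimes x_n .
\]
Characterizing the device is therefore practical only when $H$ has some structure. Two common assumptions are that $H$ is \emph{$k$-local}, meaning that each term acts on at most $k$ qubits, and that it is \emph{$s$-sparse}, meaning that it has at most $s$ terms. One would like to check such an assumption from the dynamics, and to recover $H$ when it holds.

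Bluhm, Caro and Oufkir~\cite{BCO} gave the first locality tester. Extending~\cite{Esc}, Arunachalam, Dutt and Escudero Guti\'errez~\cite{ADE} proved that both structures can be tolerantly tested and learned with a number of queries independent of $n$, and they gave versions without quantum memory. Their proof treats the tasks one at a time, with different tools for each. Later papers~\cite{KL,ST,ZG,KK} reduced the total evolution time by adding further tools, such as postselection, sampling kernels and block encodings. We ask a different question:
\begin{center}
\emph{How little is needed to prove the bounds of~\cite{ADE}?}
\end{center}

\subsection{Problem statement}

Throughout, $H$ is traceless and $\norm{H}_{\op}\le1$. A \emph{query} prepares a state, applies $U(t)=e^{-iHt}$ once for some $t>0$, and measures. The \emph{total evolution time} is the sum of the times used. An algorithm \emph{with memory} has $n$ ancilla qubits, and one \emph{without memory} has none. The default distance is $\norm{H-H'}_2=(\sum_x(\lambda_x-\lambda_x')^2)^{1/2}$. We fix $0\le\eps_1<\eps_2\le1$ and $\eps,\delta\in(0,1/2]$, and put $\Delta=\eps_2-\eps_1$. Algorithms must succeed with probability at least $1-\delta$.

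\begin{problem}[Tolerant testing]\label{prob:test}
Given a class of Hamiltonians, accept if the distance from $H$ to the class is at most $\eps_1$, and reject if it is at least $\eps_2$.
\end{problem}

\begin{problem}[Learning]\label{prob:learn}
Given a class that contains $H$, find a member $\widetilde H$ of the class with $\norm{H-\widetilde H}_2\le\eps$.
\end{problem}

\subsection{Summary of results}

The main theorem of~\cite{ADE} is the collection of upper bounds listed in its abstract and recalled in Table~\ref{tab:main}. We prove all of them.

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llllll}
\toprule
Task & Memory & \multicolumn{2}{l}{In~\cite{ADE}} & \multicolumn{2}{l}{Here}\\
\midrule
Test $k$-locality & yes & $O(1/\Delta^4)$ & Thm.~4.1 & $O(1/\Delta^4)$ & Thm.~\ref{thm:test}\\
Test $s$-sparsity & yes & $O(s^6/\Gamma^6)$ & Thm.~4.3 & $O(s/\Delta^4)$ & Thm.~\ref{thm:test}\\
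 & no & $\tO(s^{14}/\Gamma^{18})$ & Thm.~5.7 & $\tO(s^2/\Delta^8)$ & Thm.~\ref{thm:nomem}\\
\quad for Pauli channels & no & $\tO(s^2/\Delta^6)$ & Thm.~5.3 & $\tO(s^2/\Delta^2)$ & Thm.~\ref{thm:nomem}\\
\midrule
Learn any $H$ in $\ell_\infty$ & yes & $\tO(1/\eps^4)$ & Thm.~4.6 & $\tO(1/\eps^3)$ & Thm.~\ref{thm:linf}\\
 & no & $\tO(n/\eps^8)$ & Thm.~5.1 & same & \\
Learn $s$-sparse $H$ & yes & $\tO(s^2/\eps^4)$ & Thm.~4.9 & $\tO(s^{1.5}/\eps^3)$ & Thm.~\ref{thm:l2}\\
 & no & $\tO(ns^4/\eps^8)$ & Thm.~5.1 & same & \\
Learn $k$-local $H$ & yes & $(2^k/\eps)^{O(k)}$ & Thm.~4.7 & $(2^k/\eps)^{O(k)}$ & Thm.~\ref{thm:l2}\\
 & no & $(2^k/\eps)^{O(k)}\log n$ & Thm.~5.1 & same & \\
\bottomrule
\end{tabular}
\caption{Numbers of queries for constant $\delta$. Here $\Gamma=\eps_2^2-\eps_1^2\le2\Delta$, and $\tO$ hides logarithmic factors. None of our bounds depends on $n$.}
\label{tab:main}
\end{table}

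Three remarks complete the comparison.
\begin{enumerate}
\item[$(i)$] Our total evolution times are also at least as good as those of~\cite{ADE}, as is the dependence on $\delta$ and, for learning, on $\norm{H}_{\op}$. All our queries are non-adaptive and have duration at most $1$.
\item[$(ii)$] The variants in~\cite{ADE} need no extra argument. These concern prescribed supports, the regime $\eps_1=O(\eps_2/\sqrt s)$, and Hamiltonians that are both local and sparse.
\item[$(iii)$] We do not treat the lower bounds of~\cite{ADE}, its side application to junta unitaries, or the memoryless locality tester that it quotes from~\cite{BCO}.
\end{enumerate}

\subsection{Results}

\paragraph{Testing.} Locality and sparsity both say that the support of $H$ lies inside a member of some family of sets, and we treat them together.

\begin{result}[Theorem~\ref{thm:test}]
With memory, Problem~\ref{prob:test} needs $O(1/\Delta^4)$ queries for $k$-locality and $O(s/\Delta^4)$ queries for $s$-sparsity.
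\end{result}

Consider the smallest mass that the Pauli distribution of $U(t)$ places outside a member of the family. The idea is to work throughout with the \emph{square root} of this mass. The square root is a $1$-Lipschitz function of $U(t)$, so it equals $t$ times the distance we want, up to $t^2/2$. Its empirical value from $N$ samples has error $O(\sqrt{(s+1)/N})$ whether the mass is large or small, so no preliminary round of sampling is needed.

\paragraph{Learning.} We prove the bounds without memory directly, and those with memory follow.

\begin{result}[Theorems~\ref{thm:linf} and~\ref{thm:l2}]
Without memory, $\tO(1/\eps^3)$ queries determine every $\lambda_x$ up to $\eps$. Problem~\ref{prob:learn} needs $\tO(s^{1.5}/\eps^3)$ queries for $s$-sparse and $(2^k/\eps)^{O(k)}$ queries for $k$-local Hamiltonians.
\end{result}

A Pauli string is determined by the bits it flips in the $X$ basis and in the $Z$ basis. Pairing up the observed flip patterns thus gives a short list that contains all important strings. A bounded estimator then measures all coefficients on the list at once.

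\paragraph{Testing without quantum memory.} The same list, used with a second bounded estimator, gives the Pauli distribution in $\ell_\infty$. Adding up its largest entries tests sparsity.

\begin{result}[Theorem~\ref{thm:nomem}]
Without memory, $s$-sparsity can be tolerantly tested with $\tO(s^2/\Delta^2)$ queries for Pauli channels and $\tO(s^2/\Delta^8)$ queries for Hamiltonians.
\end{result}

\paragraph{Direct comparison to previous work.} We record what is borrowed and what is saved in each part.

\emph{Testing with memory.} For a single set, Lemma~\ref{lem:lip} is the argument of~\cite{Esc} and~\cite[Lemma~3.1]{ADE}. The locality proof there is already short, and our saving is modest: one variance bound replaces two rounds of sampling, a case distinction, and the Hoeffding and Bernstein inequalities. For sparsity, \cite{ADE} expands each squared coefficient separately and needs a second structural lemma, which disappears here. Kale and Kallaugher~\cite{KK} obtained the first tolerant bound linear in $s$, namely $\tO(s/(\eps_2\Delta^3))$ queries. They build a block encoding of $H$, sample candidate strings, and take a union bound over candidate supports. Lemma~\ref{lem:emp} needs none of these steps. It extends the standard bound on the Hellinger error of an empirical distribution (see~\cite{Can}), and we have not seen it elsewhere.

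\emph{Learning.} The proofs in~\cite{ADE} use Clifford shadows with memory and mutually unbiased bases without it. The closest work to ours is by Zhou and Gong~\cite{ZG}. The list of paired flip patterns in Lemma~\ref{lem:list} is theirs. So is the estimator in Lemma~\ref{lem:coef}, including the exchange of bases that imitates time reversal. They draw random evolution times from two band-limited kernels, and they abort rounds that run too long. We observe that the single time $\sqrt\eps$ is enough for the bounds of~\cite{ADE}. The final rounding step is as in~\cite{EI,ADE}.

For local Hamiltonians, \cite{ADE} also invokes the non-commutative Bohnenblust--Hille inequality~\cite{VZ}. We prove the required consequence directly in Lemma~\ref{lem:local}, which is an analogue of a junta theorem of~\cite{DFKO}. Its proof combines the product-state reduction of~\cite{VZ} with the influence bound of~\cite{FHKL}.

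\emph{Testing without memory.} The saving is largest here. In~\cite{ADE} this part requires Pauli hashing, symplectic Fourier analysis, moment bounds on collisions and twirling. We instead use the estimator of Flammia and O'Donnell~\cite{FO} (Lemma~\ref{lem:rate}). Their algorithm would not suffice as a black box, because its search for the large error rates costs a factor $\log n$. Running their estimator on the list of Lemma~\ref{lem:list} removes that factor.

\subsection{Discussion and open questions}
\begin{enumerate}
\item \textbf{Evolution time.} We do not recover the sharper evolution times of~\cite{KL,ST,KK,ZG}. For testing, \cite{KK} achieves $\tO(s/\Delta^2)$ using coherent queries, whereas we need $O(s/\Delta^3)$. Can one query per experiment match their bound?
\item \textbf{The value of memory.} Can sparsity be tolerantly tested without memory, at constant $\Delta$, with $\tO(s)$ queries?
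\end{enumerate}

\section{Preliminaries}

\subsection{Notation}

A \emph{string} is an element $x\in\{I,X,Y,Z\}^n$. Its weight $|x|$ counts the letters other than $I$, and $\zero$ is the string of weight $0$. Let $\tau=2^{-n}\Tr$. Every operator is $A=\sum_x\widehat A_x\sigma_x$ with $\widehat A_x=\tau(\sigma_xA)$, and these coefficients are real if $A$ is Hermitian. We have
\[
\norm{A}_2^2:=\tau(A^\dagger A)=\sum_x|\widehat A_x|^2\le\norm{A}_{\op}^2 .
\]
For a set $S$ of strings, $S^c$ is its complement and $A_S=\sum_{x\in S}\widehat A_x\sigma_x$.

We consider two kinds of channels, and each has a \emph{Pauli distribution} $p$. For a unitary $U$ it is $p_U(x)=|\widehat U_x|^2$. For a \emph{Pauli channel} $\rho\mapsto\sum_xp(x)\sigma_x\rho\sigma_x$ it is the distribution in the formula, and the channel is $s$-sparse if $p$ has at most $s$ nonzero entries. As in~\cite{ADE}, the distance between Pauli channels is $\frac12\norm{p-p'}_1$, which is half their diamond-norm distance~\cite{MGE}.

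\subsection{Necessary subroutines}

\begin{fact}[Bell sampling~\cite{MO}]\label{fact:bell}
With memory, one query to $U$ gives a sample from $p_U$.
\end{fact}
\begin{proof}
Let $\ket\Omega$ consist of $n$ EPR pairs. Measure $(U\otimes I)\ket\Omega$ in the orthonormal basis $\{(\sigma_x\otimes I)\ket\Omega\}_x$.
\end{proof}

Without memory we use only the following experiment $\Ex(P,Q)$, where $P,Q\in\{X,Y,Z\}^n$. Draw $z\in\{\pm1\}^n$ uniformly, and prepare the product state $\ket z$ whose $j$th qubit is the $z_j$-eigenvector of $P_j$. Apply the channel. Then measure $Q_j$ on each qubit $j$, with outcome $y_j\in\{\pm1\}$.

Define the \emph{flip pattern} $\chi(x,P)\in\{\pm1\}^n$ to be $-1$ exactly at the positions $j$ where $x_j$ anticommutes with $P_j$. Sign vectors are multiplied entrywise.

\begin{fact}\label{fact:flip}
In $\Ex(P,P)$, the vector $yz$ is distributed as $\chi(x,P)$ with $x\sim p$.
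\end{fact}
\begin{proof}
The vector $\sigma_x\ket z$ is a multiple of $\ket{\chi(x,P)z}$, which proves the claim for Pauli channels. For a unitary $U$, fix $r\in\{\pm1\}^n$ and let $S=\{x:\chi(x,P)=r\}$. The component of $U\ket z$ along $\ket{rz}$ is $U_S\ket z$. Hence $\Pr[yz=r]=\E_z\norm{U_S\ket z}^2=\norm{U_S}_2^2=p_U(S)$.
\end{proof}

\subsection{Standard inequalities}

We use three textbook inequalities.
\begin{itemize}
\item \emph{Hoeffding.} The average of $N$ independent copies of a $[-1,1]$-valued random variable differs from its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/2}$.
\item \emph{Markov's polynomial inequality}~\cite[Section~5.1]{BE}. If a real polynomial $g$ of degree at most $k$ has $|g|\le1$ on $[-1,1]$, then $|g'(1)|\le k^2$.
\item \emph{Hypercontractivity}~\cite[Theorem~9.22]{OD}. If $g:\{\pm1\}^m\to\mathbb R$ has degree at most $k$, then $(\E g^2)^{1/2}\le e^k\,\E|g|$ under the uniform measure.
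\end{itemize}
The last two are needed only for learning local Hamiltonians.

\section{Technical results}

\subsection{Structural lemmas for testing}

Let $\cF$ be a nonempty family of sets of strings, each containing $\zero$. For a distribution $q$ on strings, put
\[
D(q)=\min_{S\in\cF}\sqrt{q(S^c)},\qquad\text{and let}\qquad \dist(H,\cF)=\min_{S\in\cF}\norm{H_{S^c}}_2 .
\]
We say that $\cF$ has \emph{width} at most $s$ if there is a set $F$ such that $F\subseteq S$ and $|S\setminus F|\le s$ for all $S\in\cF$. Since $\lambda_\zero=0$, the number $\dist(H,\cF)$ is the distance from $H$ to
\begin{itemize}
\item the $k$-local Hamiltonians, if the only member of $\cF$ is $\{x:|x|\le k\}$ (width $0$);
\item the $s$-sparse Hamiltonians, if $\cF=\{\{\zero\}\cup T:|T|\le s\}$ (width at most $s$);
\item the Hamiltonians with both properties, if $T$ is also restricted to strings of weight at most $k$ (width at most $s$).
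\end{itemize}
The first lemma reduces testing to estimating $D$.

\begin{lemma}\label{lem:lip}
Let $t=\Delta/2$ and $U=U(t)$. If $|\widetilde D-D(p_U)|\le\Delta^2/10$, then $|\widetilde D/t-\dist(H,\cF)|<\Delta/2$. Thus accepting exactly when $\widetilde D/t\le(\eps_1+\eps_2)/2$ solves Problem~\ref{prob:test}.
\end{lemma}
\begin{proof}
From $|e^{-i\theta}-1+i\theta|\le\theta^2/2$ we get $\norm{U-(I-itH)}_2\le t^2/2$. For $S\in\cF$ we have $I_{S^c}=0$, so $\norm{U_{S^c}}_2$ and $t\norm{H_{S^c}}_2$ differ by at most $t^2/2$. The same then holds for their minima over $S$, which are $D(p_U)$ and $t\dist(H,\cF)$. After division by $t$, the total error is at most $\Delta/5+\Delta/4<\Delta/2$.
\end{proof}

The second lemma shows that $D$ can be read off the samples.

\begin{lemma}\label{lem:emp}
Let $\cF$ have width at most $s$, and let $q$ be the empirical distribution of $N$ independent samples from $p$. Then $\E|D(q)-D(p)|\le(1+2\sqrt s)/\sqrt N$.
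\end{lemma}
\begin{proof}
Put $e=q-p$, so that $\E\,e(T)^2\le p(T)/N$ for every set $T$. Strings with $p(x)=0$ are never sampled, and we omit them from all sums. Choose $R\in\cF$ minimizing $\mu=p(R^c)$. If $\mu=0$, then $D(q)=D(p)=0$, so assume $\mu>0$. For every $S\in\cF$,
\begin{align*}
\Big|\sqrt{q(S^c)}-\sqrt{p(S^c)}\Big|
&\le\frac{|e(S^c)|}{\sqrt{p(S^c)}}
=\frac{|e(R^c)+e(R\setminus S)-e(S\setminus R)|}{\sqrt{p(S^c)}}\\
&\le\frac{|e(R^c)|}{\sqrt\mu}
+\bigg(\sum_{x\in R\setminus F}\frac{e(x)^2}{p(x)}\bigg)^{1/2}
+\bigg(\frac s\mu\sum_{x\notin R}e(x)^2\bigg)^{1/2}.
\end{align*}
The first and third terms use $p(S^c)\ge\mu$. The second uses Cauchy--Schwarz with $p(R\setminus S)\le p(S^c)$ and $R\setminus S\subseteq R\setminus F$. The third uses Cauchy--Schwarz with $|S\setminus R|\le s$.

The last line does not depend on $S$, so it also bounds $|D(q)-D(p)|$. Its three terms have second moments at most $1/N$, $s/N$ and $s/N$.
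\end{proof}

For locality we have $S=R$, and only the first term is present.

\subsection{Structural lemma for learning local Hamiltonians}

A bounded local Hamiltonian is close to a sparse one.

\begin{lemma}\label{lem:local}
Let $H$ be $k$-local and let $K=2k^25^k$. There is a set $S$ of at most $(1+K^2/\eps^2)^k$ strings with $\norm{H_{S^c}}_2\le\eps$.
\end{lemma}
\begin{proof}
Take a variable $u_v$ for each $v\in[n]\times\{X,Y,Z\}$, and identify a string $x$ with the set $\{(j,x_j):x_j\ne I\}$. For $u\in[-1,1]^{3n}$, let $\rho(u)$ be the product state whose $j$th qubit has Bloch vector $(u_{j,X},u_{j,Y},u_{j,Z})/\sqrt3$. The polynomial
\[
f(u)=\Tr[H\rho(u)]=\sum_x3^{-|x|/2}\lambda_x\prod_{v\in x}u_v
\]
has degree at most $k$ and satisfies $|f|\le1$ on $[-1,1]^{3n}$.

Fix $u\in\{\pm1\}^{3n}$ and multiply the variables in a set $J$ by $\theta\in[-1,1]$. Markov's polynomial inequality in $\theta$ gives $|\sum_{v\in J}u_v\partial_vf(u)|\le k^2$. Applying this to the positive terms and to the negative terms separately gives $\sum_v|\partial_vf(u)|\le2k^2$.

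Let $\omega_v=(\sum_{x\ni v}\lambda_x^2)^{1/2}$. Parseval's identity and hypercontractivity give
\[
\sum_v\omega_v\le3^{k/2}\sum_v\big(\E(\partial_vf)^2\big)^{1/2}\le(\sqrt3\,e)^k\,\E\sum_v|\partial_vf|\le K .
\]
So $G=\{v:\omega_v\ge\eps^2/K\}$ has at most $K^2/\eps^2$ elements. The set $S=\{x\subseteq G:|x|\le k\}$ has size at most $(1+|G|)^k$, and $\norm{H_{S^c}}_2^2\le\sum_{v\notin G}\omega_v^2\le(\eps^2/K)\cdot K=\eps^2$.
\end{proof}

\subsection{Subroutines without memory}

An \emph{estimator} consists of a random choice of $(P,Q)$ and, for every string $x$, a function $W_x\in[-1,1]$ of the record $(P,Q,z,y)$ of $\Ex(P,Q)$. One query therefore yields a sample of every $W_x$. The next lemma avoids a union bound over all $4^n$ strings.

\begin{lemma}\label{lem:list}
Fix an estimator and $\eta\in(0,1/2]$. With $O(\eta^{-2}\log(1/(\eta\delta)))$ non-adaptive queries, one can find a list $L$ and numbers $(w_x)_{x\in L}$ for which the following holds with probability at least $1-\delta$:
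\[
p(x)<\eta^2\quad\text{for all }x\notin L,\qquad\qquad |w_x-\E W_x|\le\eta\quad\text{for all }x\in L .
\]
\end{lemma}
\begin{proof}
Run each of $\Ex(X^n,X^n)$ and $\Ex(Z^n,Z^n)$ a total of $m=\lceil\eta^{-2}\ln(4/(\eta^2\delta))\rceil$ times. Put $x$ in $L$ if $\chi(x,X^n)$ occurred as $yz$ in the first batch and $\chi(x,Z^n)$ occurred in the second. These two patterns determine $x$ letter by letter, so $|L|\le m^2$. At most $\eta^{-2}$ strings have $p(x)\ge\eta^2$. By Fact~\ref{fact:flip}, each of them is missed with probability at most $2e^{-m\eta^2}\le\eta^2\delta/2$.

Let $w_x$ be the average of $W_x$ over $\lceil2\eta^{-2}\ln(4m^2/\delta)\rceil$ further queries. These are independent of $L$, so by Hoeffding each $x\in L$ has error above $\eta$ with probability at most $\delta/(2m^2)$. The failure probabilities sum to at most $\delta$.
\end{proof}

We use two estimators. The first measures the Pauli distribution.

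\begin{lemma}[after~\cite{FO}]\label{lem:rate}
There is an estimator with $\E W_x=p(x)$ for all $x$.
\end{lemma}
\begin{proof}
Choose $P$ uniformly and let $Q=P$. Put $W_x=(-1/2)^h$, where $h$ is the number of positions in which $yz$ and $\chi(x,P)$ differ. By Fact~\ref{fact:flip} we may write $yz=\chi(x',P)$, with $x'\sim p$ independent of $P$. Given $x'$, the positions contribute independent factors to $W_x$. If $x'_j=x_j$, the factor is $1$. Otherwise the patterns differ at $j$ for exactly two of the three values of $P_j$, so the factor has mean $\frac13-\frac23\cdot\frac12=0$. Hence $\E W_x=\Pr[x'=x]$.
\end{proof}

The second measures the coefficients of $H$. Put $\kappa_x=(1-3^{-|x|})/2$, which is at least $1/3$ for $x\ne\zero$.

\begin{lemma}[after~\cite{ZG}]\label{lem:coef}
There is an estimator that, when applied to $U(t)$, satisfies $|\E W_x-2\kappa_xt\lambda_x|\le\frac43\kappa_xt^3$ for all $x$.
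\end{lemma}
\begin{proof}
Independently for each $j$, choose a uniform ordered pair $P_j\ne Q_j$. There are unique $a,b\in\{0,1\}^n$ such that $\sigma_x$ is proportional to $AB$, where $A=\bigotimes_jQ_j^{a_j}$ and $B=\bigotimes_jP_j^{b_j}$. The operators $A$ and $B$ commute or anticommute, so $i[A,B]=2c\sigma_x$ for some $c\in\{0,\pm1\}$. We have $c\ne0$ exactly when an odd number of positions have $x_j\notin\{I,P_j,Q_j\}$. Each of the $|x|$ non-identity positions does so independently with probability $1/3$, and hence $\E c^2=\E|c|=\kappa_x$.

Put $W_x=c\prod_jy_j^{a_j}z_j^{b_j}$. This is $c$ times the prepared value of $B$ times the measured value of $A$, so
\[
\E W_x=g(t):=\E_{P,Q}\big[c\,\tau\big(A\,e^{-iHt}B\,e^{iHt}\big)\big].
\]
Exchanging $P$ and $Q$ preserves their joint distribution, exchanges $A$ and $B$, and negates $c$. By cyclicity of the trace, $g(t)=-g(-t)$, so $g(0)=g''(0)=0$. Next,
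\[
g'(0)=\E\big[c\,\tau(H\cdot i[A,B])\big]=2\kappa_x\lambda_x .
\]
Each derivative inserts a commutator with $H$, which at most doubles the operator norm, so $|g'''|\le8\kappa_x$. Taylor's theorem finishes the proof.
\end{proof}

\section{Testing with quantum memory}

One algorithm handles every family of small width.

\begin{algorithm}[H]
\caption{Tolerant tester}\label{alg:test}
\textbf{Input:} Queries to $U(t)$, a family $\cF$ of width at most $s$, and $\eps_1,\eps_2$
\begin{algorithmic}[1]
\State Put $t=\Delta/2$ and $N=\lceil900(1+2\sqrt s)^2/\Delta^4\rceil$
\State Draw $N$ Bell samples from $U(t)$, and let $q$ be their empirical distribution
\end{algorithmic}
\textbf{Output:} Accept if and only if $D(q)/t\le(\eps_1+\eps_2)/2$
\end{algorithm}

\begin{theorem}\label{thm:test}
For a family of width at most $s\ge0$, Problem~\ref{prob:test} can be solved with $O((s+1)\Delta^{-4}\log(1/\delta))$ queries and total evolution time $O((s+1)\Delta^{-3}\log(1/\delta))$. This covers $k$-locality (with $s=0$), $s$-sparsity, and their conjunction.
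\end{theorem}
\begin{proof}
By Fact~\ref{fact:bell} and Lemma~\ref{lem:emp}, $\E|D(q)-D(p_{U(t)})|\le\Delta^2/30$. So this error is at most $\Delta^2/10$ with probability at least $2/3$, and then Algorithm~\ref{alg:test} is correct by Lemma~\ref{lem:lip}. Take the majority of $O(\log(1/\delta))$ runs.
\end{proof}

For the three properties above, $D(q)$ is computed by counting and sorting the samples. A prescribed support $S$ corresponds to the family $\{S\cup\{\zero\}\}$ of width $0$. Replacing $\delta$ by $\delta/M$ therefore tests $M$ supports on the same samples, which is~\cite[Theorem~4.2]{ADE}. For $\eps_1\le\eps_2/2$ the sparsity bound is $O(s/\eps_2^4)$, which improves the $O(s^2/\eps_2^4)$ of~\cite[Theorem~4.4]{ADE}.

\section{Testing and learning without quantum memory}

\subsection{Learning unstructured and structured Hamiltonians}

We first learn an arbitrary Hamiltonian in $\ell_\infty$.

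\begin{algorithm}[H]
\caption{Learner in $\ell_\infty$}\label{alg:learn}
\textbf{Input:} Queries to $U(t)$, and $\eps,\delta$
\begin{algorithmic}[1]
\State Put $t=\sqrt\eps$ and $\eta=t\eps/5$
\State Apply Lemma~\ref{lem:list} to $U(t)$ with the estimator of Lemma~\ref{lem:coef}, obtaining $L$ and $(w_x)_{x\in L}$
\end{algorithmic}
\textbf{Output:} $\lambda'_x=w_x/(2\kappa_xt)$ for $x\in L\setminus\{\zero\}$, with $\lambda'_x=0$ understood for all other $x$
\end{algorithm}

\begin{theorem}\label{thm:linf}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:learn} satisfies $|\lambda'_x-\lambda_x|\le\eps$ for all $x$. The algorithm makes $O(\eps^{-3}\log(1/(\eps\delta)))$ queries, each of duration $\sqrt\eps$, and runs in time $\mathrm{poly}(n,1/\eps,\log(1/\delta))$.
\end{theorem}
\begin{proof}
\textbf{Correctness.} Assume the conclusion of Lemma~\ref{lem:list}. There is no error at $x=\zero$. For $x\in L\setminus\{\zero\}$, Lemma~\ref{lem:coef} gives
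\[
|\lambda'_x-\lambda_x|\le\frac{\eta}{2\kappa_xt}+\frac{2t^2}3\le\frac{3\eps}{10}+\frac{2\eps}3<\eps .
\]
For $x\notin L$ we have $|\widehat U_x|<\eta$, where $U=\cos(tH)-i\sin(tH)$. The imaginary part of $\widehat U_x$ is $-\tau(\sigma_x\sin(tH))$, and $\norm{\sin(tH)-tH}_{\op}\le t^3/6$. Hence $|\lambda_x|\le\eta/t+t^2/6<\eps$.

\textbf{Complexity.} The number of queries is that of Lemma~\ref{lem:list}. The list has size $\mathrm{poly}(1/\eps,\log(1/\delta))$, and each value of $W_x$ is computed in time $O(n)$.
\end{proof}

Discarding the small estimates gives both structured learners.

\begin{theorem}\label{thm:l2}
Without memory, Problem~\ref{prob:learn} can be solved
\begin{itemize}
\item for $s$-sparse Hamiltonians, with $O(s^{1.5}\eps^{-3}\log(s/(\eps\delta)))$ queries;
\item for $k$-local Hamiltonians, with $\exp(O(k^2+k\log(1/\eps)))\log(1/\delta)$ queries.
\end{itemize}
If both promises hold, the smaller bound applies. Each query has duration at most $\sqrt\eps$.
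\end{theorem}
\begin{proof}
Let $M=s$ in the sparse case and $M=(1+4K^2/\eps^2)^k$ in the local case. Some set $S$ of at most $M$ strings has $\norm{H_{S^c}}_2\le\eps/2$: take the support of $H$ in the first case, and use Lemma~\ref{lem:local} in the second. The algorithm does not need to know $S$.

Run Algorithm~\ref{alg:learn} with accuracy $\gamma=\eps/(6\sqrt M)$. Put $\widetilde\lambda_x=\lambda'_x$ if $|\lambda'_x|>2\gamma$, and $\widetilde\lambda_x=0$ otherwise. A coefficient that is kept has error at most $\gamma<|\lambda_x|$, and one that is discarded has error $|\lambda_x|\le3\gamma$. So $|\widetilde\lambda_x-\lambda_x|\le\min\{3\gamma,|\lambda_x|\}$ for all $x$.

In particular, the support of $\widetilde H=\sum_x\widetilde\lambda_x\sigma_x$ lies in that of $H$, so $\widetilde H$ belongs to the class. Moreover,
\[
\norm{H-\widetilde H}_2^2\le9\gamma^2|S|+\norm{H_{S^c}}_2^2\le\eps^2/2 .
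\]
The number of queries is $O(M^{1.5}\eps^{-3}\log(M/(\eps\delta)))$.
\end{proof}

If we only know that $\norm{H}_{\op}\le\Lambda$ for some $\Lambda\ge1$, we learn $H/\Lambda$ to accuracy $\eps/\Lambda$. This replaces $\eps$ by $\eps/\Lambda$ in both theorems and then divides all durations by $\Lambda$. For example, Theorem~\ref{thm:linf} gives $\tO(\Lambda^3/\eps^3)$ queries and total time $\tO(\Lambda^{1.5}/\eps^{2.5})$, against $\tO(\Lambda^4/\eps^4)$ and $\tO(\Lambda^2/\eps^3)$ in~\cite{ADE}.

\subsection{Testing sparse Pauli channels and sparse Hamiltonians}

\begin{theorem}\label{thm:nomem}
Using only products of Pauli eigenstates and single-qubit Pauli measurements, one can decide whether the distance to being $s$-sparse is at most $\eps_1$ or at least $\eps_2$
\begin{itemize}
\item for a Pauli channel, with $O(s^2\Delta^{-2}\log(s/(\Delta\delta)))$ queries;
\item for a Hamiltonian, with $O(s^2\Delta^{-8}\log(s/(\Delta\delta)))$ queries, each of duration $\Delta/2$.
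\end{itemize}
The second bound also holds for the property of being both $k$-local and $s$-sparse.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:list} with the estimator of Lemma~\ref{lem:rate}. Put $\widetilde p(x)=w_x$ on $L$ and $\widetilde p(x)=0$ elsewhere. With probability at least $1-\delta$ we have $|\widetilde p(x)-p(x)|\le\eta$ for all $x$, and so $|\widetilde p(S)-p(S)|\le\eta|S|$ for every set $S$.

\textbf{Pauli channels.} A distribution supported on $S$ is at distance at least $p(S^c)$ from $p$. Moving the mass of $S^c$ to a point of $S$ attains this value. So the distance to being $s$-sparse is $1-\max_{|S|\le s}p(S)$. With $\eta=\Delta/(3s)$, the same expression in $\widetilde p$ is correct up to $\Delta/3$, and we compare it with $(\eps_1+\eps_2)/2$.

\textbf{Hamiltonians.} Query $U=U(\Delta/2)$ and take $\eta=\Delta^4/(100(s+1))$. For either property, the members of $\cF$ have at most $s+1$ elements. Hence $\max\{0,\,1-\max_{S\in\cF}\widetilde p(S)\}$ is within $\Delta^4/100$ of $D(p_U)^2$. Its square root is then within $\Delta^2/10$ of $D(p_U)$, and Lemma~\ref{lem:lip} applies.
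\end{proof}

\begin{thebibliography}{DFKO07}
\small

\bibitem[ADE24]{ADE} S.~Arunachalam, A.~Dutt and F.~Escudero Guti\'errez. Testing and learning structured quantum Hamiltonians. arXiv:2411.00082, 2024.

\bibitem[BCO24]{BCO} A.~Bluhm, M.~C.~Caro and A.~Oufkir. Hamiltonian property testing. arXiv:2403.02968, 2024.

\bibitem[BE95]{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem[Can20]{Can} C.~L.~Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

\bibitem[DFKO07]{DFKO} I.~Dinur, E.~Friedgut, G.~Kindler and R.~O'Donnell. On the Fourier tails of bounded functions over the discrete cube. \emph{Israel J. Math.} 160, 2007.

\bibitem[EI22]{EI} A.~Eskenazis and P.~Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. STOC 2022. arXiv:2109.10162.

\bibitem[Esc24]{Esc} F.~Escudero Guti\'errez. Simple algorithms to test and learn local Hamiltonians. arXiv:2404.06282, 2024.

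\bibitem[FHKL16]{FHKL} Y.~Filmus, H.~Hatami, N.~Keller and N.~Lifshitz. On the sum of the $L_1$ influences of bounded functions. \emph{Israel J. Math.} 214, 2016. arXiv:1404.3396.

\bibitem[FO21]{FO} S.~T.~Flammia and R.~O'Donnell. Pauli error estimation via population recovery. \emph{Quantum} 5, 2021. arXiv:2105.02885.

\bibitem[KK26]{KK} A.~Kale and J.~Kallaugher. Hamiltonian property testing via block encoding. arXiv:2611.41431, 2026.

\bibitem[KL25]{KL} J.~Kallaugher and D.~Liang. Hamiltonian locality testing via Trotterized postselection. TQC 2025. arXiv:2505.06478.

\bibitem[MGE12]{MGE} E.~Magesan, J.~M.~Gambetta and J.~Emerson. Characterizing quantum gates via randomized benchmarking. \emph{Phys. Rev. A} 85, 042311, 2012.

\bibitem[MO10]{MO} A.~Montanaro and T.~J.~Osborne. Quantum Boolean functions. \emph{Chicago J. Theoret. Comput. Sci.}, 2010.

\bibitem[O'D14]{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

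\bibitem[ST25]{ST} S.~D.~Sinha and Y.~Tong. Improved Hamiltonian learning and sparsity testing through Bell sampling. arXiv:2509.07937, 2025.

\bibitem[VZ22]{VZ} A.~Volberg and H.~Zhang. Noncommutative Bohnenblust--Hille inequalities. arXiv:2210.14468, 2022.

\bibitem[ZG26]{ZG} T.~Zhou and W.~Gong. Optimal ansatz-free Hamiltonian learning in situ. arXiv:2606.19486, 2026.

\end{thebibliography}
\end{document}
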